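# Optimal Rates for Asymmetric Learning in Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies strongly monotone games in which $N_z$ of the $N$ agents observe only their realized costs, while the others observe gradients. For this model, Wang et al. proved a last-iterate squared error of $\mathcal O(N_z^{2/3}N^{2/3}T^{-1/3}+(N-N_z)T^{-1})$. Under the same assumptions on the game and the same feedback, we replace the first term by $N_zd/T$, where $d$ is the action dimension, and multiply both terms by exponentially decaying factors. The agents need neither communication nor distinct labels. We also prove matching lower bounds, which hold even for centralized randomized algorithms. For a bounded condition number $\kappa\ge3$, they determine the minimax error in $N$, $N_z$, $d$ and $T\ge d$, up to constants in the prefactors and exponents. For $N_z\ge2$ and $3\le\kappa\le N_zd/\log^2(N_zd)$, they show that the optimal decay as $T\to\infty$ is $\exp(-\Theta(T/(\kappa N_zd)))$.

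## I. Introduction

Agents competing in a market or a network seldom know equally much about their costs. Some have a model that they can differentiate, while others see only the cost they have just paid. A basic question is how fast such a mixed population can reach a Nash equilibrium.

Wang, Yi, Shen, Zavlanos and Johansson [1] formalized this setting with $N_z$ zeroth-order agents and $N-N_z$ first-order agents, all receiving exact feedback. Their main result, [1, Theorem 2], gives
$$\mathbb E\|x_T-x^*\|^2=\mathcal O\big(N_z^{2/3}N^{2/3}T^{-1/3}+(N-N_z)T^{-1}\big)\tag{1}$$
in strongly monotone games.

Faster rates are known when all agents are of zeroth order. The rate $T^{-1/3}$ of [2] was improved to $T^{-1/2}$, up to logarithms, in [3], [4]. Two evaluations per iteration give $\mathcal O(N^2d^2/T)$ [5], and residual feedback gives $T^{-1+\epsilon}$ with one evaluation [6]. If a single decision maker schedules all queries, coordinate differences and the extragradient method converge geometrically, as shown for saddle-point problems in [7]. Such a schedule is not available to the agents in [1].

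Lower bounds for exact function values have mostly been studied in optimization. For strongly convex minimization in dimension $n$, [8], [9] prove $\Omega(n\sqrt\kappa)$ when $n$ is large, and [8] separately proves $\Omega(n\log(1/\epsilon))$. For saddle-point problems with coupling condition number $\kappa$, [8] proves $\Omega(n\min\{n,\sqrt\kappa\})$. Under the stronger matrix–vector oracle, linear systems need $\Omega(\kappa\log(1/\epsilon))$ queries [10].

We make three contributions, in which $n=N_zd$.

1. We give an uncoupled algorithm whose played actions have squared error $\mathcal O((n+N-N_z)/T)$ at all times and converge geometrically (Theorem 1).
2. We show that both terms of its error bound are minimax optimal for bounded $\kappa$ (Theorem 2).
3. We show that its exponent $T/(\kappa n)$ is optimal for $N_z\ge2$ and $3\le\kappa\le n/\log^2n$ (Theorem 3). This lower bound holds at every horizon, with the dimension fixed.

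The closest earlier results are [1], [5], [7] for the upper bound and [8] for the lower bounds. The algorithm builds on extragradient steps [11], growing batches [12], symmetric two-point estimates [13] and slotted random access [14]. Nested hard instances go back to [15], and nested smooth perturbations are used for exact values in [8]. To our knowledge, the collision test of Section III and the argument that multiplies the three factors $n$, $\kappa$ and $\log(1/\epsilon)$ at all accuracies are new.

Section II states the model and Section III the algorithm. Sections IV and V present the upper and lower bounds, and Section VI concludes. Complete proofs are in the Appendix.

## II. Problem Definition

Agent $i\in\{1,\dots,N\}$ chooses $x_i\in\mathcal X_i\subset\mathbb R^d$ and pays $\mathcal C_i(x)$, where $x\in\mathcal X=\prod_i\mathcal X_i$. Write $F_i=\nabla_{x_i}\mathcal C_i$ and $F=(F_1,\dots,F_N)$.

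**Assumption 1.** Each $\mathcal X_i$ is compact and convex and contains the ball of radius $r>0$ around the origin. Each $\mathcal C_i$ is convex and differentiable in $x_i$.

**Assumption 2.** Each $\mathcal C_i$ is $L_0$-Lipschitz on $\mathcal X$, and $F$ is $L$-Lipschitz.

**Assumption 3.** For some $m>0$ and all $x,x'\in\mathcal X$, $\langle F(x)-F(x'),x-x'\rangle\ge m\|x-x'\|^2$.

These follow from the hypotheses of [1, Theorem 2], where each $F_i$ is $L_1$-Lipschitz and hence one can take $L\le\sqrt NL_1$. The Nash equilibrium $x^*$ is unique and satisfies $\langle F(x^*),x-x^*\rangle\ge0$ on $\mathcal X$ [16]. We set $\kappa=L/m$ and $n=N_zd$.

In round $t$ the agents play a profile $\hat x_t\in\mathcal X$. A zeroth-order agent observes only $\mathcal C_i(\hat x_t)$. A first-order agent also observes $F_i(\hat x_t)$. Every agent knows the round number, its own action set and the constants $N,N_z,r,m,L_0,L$. It does not know its index, and its random choices are private.

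Our goal is to minimize $\mathbb E\|\hat x_T-x^*\|^2$ for the profile actually played, with every evaluation counted as a round. Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

## III. An Asymmetric Extragradient Algorithm

We measure actions in units of $L_0/m$ and costs in units of $L_0^2/m$. Then $m=L_0=1$, $L=\kappa$ and $\|F_i\|\le1$. Assumption 3, applied to profiles that differ in one block, gives $\operatorname{diam}\mathcal X_i\le2$ and hence $r\le1$.

Let $\varepsilon=10^{-4}$. The step sizes and target errors are
$$\eta_k=\max\Big\{\frac1{2\kappa},\frac4{k+8}\Big\},\qquad \Delta_0=\frac{4N}{\varepsilon},\qquad\Delta_{k+1}=\Big(1-\frac{\eta_k}4\Big)\Delta_k .$$

**Algorithm 1.** Start from $x_0=0$. For $k=0,1,\dots$:

1. Run an estimation block at $x_k$, with output $g$.
2. Each agent sets $y_{i,k}=\mathcal P_{\mathcal X_i}(x_{i,k}-\eta_kg_i)$, where $\mathcal P$ is the Euclidean projection.
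3. Run an estimation block at $y_k$, with output $g'$.
4. Each agent sets $x_{i,k+1}=\mathcal P_{\mathcal X_i}(x_{i,k}-\eta_kg_i')$.

If $n=0$, a block at $w$ consists of playing $w$ once and returning $F(w)$. Otherwise, define
$$b_k=\min\Big\{1,\frac{\sqrt{\varepsilon\Delta_k}}{4n}\Big\},\qquad\delta_k=\frac{rb_k}{3\kappa\sqrt n},\qquad B_k=\Big\lceil\frac{7n\eta_k}{\varepsilon\Delta_k}\Big\rceil,$$
$$M_j=\Big\lceil64\Big(2^j+\log\frac{\kappa^2}\varepsilon\Big)\Big\rceil,\qquad M=\sum_{j=0}^{\lceil\log_2n\rceil}M_j,\qquad\Lambda_k=\frac{M\log(2/b_k)}{b_k^2}.$$

Let $\bar w_i=(1-\delta_k\sqrt d/r)w_i$ for zeroth-order agents and $\bar w_i=w_i$ for first-order agents. The block begins with one round at $\bar w$. Each first-order agent returns $F_i(\bar w)$ and holds its action for the rest of the block. The zeroth-order agents then play actions $\bar w_i+\delta_ku_i$ with $u_i\in[-1,1]^d$, in one of two modes.

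*Simultaneous probing, used if $2B_k\le M$.* Each agent draws $u_i$ uniformly from the cube and plays the perturbations $u_i$ and $-u_i$ in consecutive rounds. It returns the average of $B_k$ independent copies of
$$\frac3{2\delta_k}\big[\mathcal C_i(\bar w+\delta_ku)-\mathcal C_i(\bar w-\delta_ku)\big]u_i.\tag{2}$$

*Random access, used if $2B_k>M$.* All $n$ coordinates start *open*. For $j=\lceil\log_2n\rceil,\dots,0$ there is a frame of $M_j$ rounds, each of which proceeds as follows.

- Every open coordinate is selected independently with probability $2^{-j-1}$.
- An agent with exactly one selected coordinate sets that entry of $u_i$ to $\alpha_i$, where $\log(1/\alpha_i)$ is drawn uniformly from $[0,\Lambda_k]$. All other entries of $u$ are zero.
- Such an agent computes the slope $[\mathcal C_i(\bar w+\delta_ku)-\mathcal C_i(\bar w)]/(\delta_k\alpha_i)$. If the slope lies in $[-1,1]$, the agent accepts it as its estimate and closes the coordinate.

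Coordinates that remain open keep their value from the output $g^-$ of the preceding block. Initially $g^-=0$.

The random amplitude acts as a collision test. With high probability, the interference from other agents is either negligible relative to $\alpha_i$ or so large that the slope is rejected.

**Lemma 1.** *Consider a block at $w$ in iteration $k$, and condition on the history before it. All played profiles are feasible and lie within $\sqrt{\varepsilon\Delta_k}$ of $w$. The output has the form $g=F(w)+\xi+\zeta$, where*
$$\mathbb E\xi=0,\qquad\mathbb E\|\xi\|^2\le\frac{\varepsilon\Delta_k}{\eta_k},\qquad\mathbb E\|\zeta\|^2\le\varepsilon\Delta_k+\frac\varepsilon{\kappa^2}\|g^--F(w)\|^2 .$$

## IV. Convergence Results for Strongly Monotone Games

For $n\ge1$, put $\bar n=n+\log(2n)\log\kappa$. Thus $\bar n=\mathcal O(n)$ whenever $\log\kappa=\mathcal O(n/\log(2n))$. Terms with prefactor $n$ are zero when $n=0$.

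**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 satisfies, for every $T\ge1$,*
$$\mathbb E\|\hat x_T-x^*\|^2\le\frac{CL_0^2}{m^2T}\Big(n\,e^{-cT/(\kappa\bar n)}+(N-N_z)\,e^{-cT/\kappa}\Big).\tag{3}$$

*Proof sketch.* Lemma 1 and the extragradient inequality give $\mathbb E\|x_k-x^*\|^2\le\Delta_k$ by induction. Iteration $k$ lasts $\mathcal O(1+\min\{n\eta_k/\Delta_k,\bar n\})$ rounds. The first entry of the minimum yields the factor $n/T$, and the second yields the exponential. Appendix B gives the details.

Even without its exponential factors, (3) improves (1) in both $T$ and $N$. For $N_z=N$, it also improves the dimension dependence of [5] from $N^2d^2$ to $Nd$. For $N_z=0$, it recovers the geometric rate of the extragradient method.

When all agents follow Algorithm 1, each has bounded expected regret. Indeed, the Nash property and Assumption 2 bound its regret by $2L_0\sum_t\|\hat x_t-x^*\|$, which has finite mean by (3). We make no regret claim against agents that deviate.

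Compared with [1], the tuning additionally uses $L_0$ and $L$. The method also relies on the exactness of the feedback in that model, because its perturbations become extremely small.

## V. Lower Bounds for Strongly Monotone Games

Let each $\mathcal X_i$ be the ball of radius $L_0/(16m)$. Define $\mathcal E_T$ as the infimum over algorithms of the supremum of $\mathbb E\|\hat x_T-x^*\|^2$ over games satisfying Assumptions 1–3. The algorithms may be randomized and centralized, so they may pool all feedback.

**Theorem 2.** *If $\kappa\ge3$ and $T\ge d$, then*
$$\mathcal E_T\ge\frac{cL_0^2}{m^2T}\Big(n\,e^{-CT/n}+(N-N_z)\,e^{-CT}\Big).$$

For bounded $\kappa$, this is (3) with different constants. The zeroth-order term therefore decreases as $n/T$ for about $n$ rounds, and only then decreases geometrically. The next result settles the role of $\kappa$ in the exponent.

**Theorem 3.** *If $N_z\ge2$ and $3\le\kappa\le n/\log^2n$, then for every $T\ge1$,*
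$$\mathcal E_T\ge\frac{cL_0^2}{L^2}\,e^{-CT/(\kappa n)}.$$
*Together with Theorem 1, this gives*
$$\frac c{\kappa n}\le\liminf_{T\to\infty}\frac{-\log\mathcal E_T}T\le\limsup_{T\to\infty}\frac{-\log\mathcal E_T}T\le\frac C{\kappa n}.$$

*Proof sketch.* Two teams are coupled through a complex Gaussian matrix, and the equilibrium is hidden in nested balls whose radii shrink by a constant factor. Entering the next ball requires solving a linear system whose right-hand side is drawn from about $n/\kappa$ possibilities. A subharmonicity argument shows that solving a constant fraction of these systems takes $\Omega(n^2)$ measurements. By rewinding the algorithm, a single system takes $\Omega(\kappa n)$ rounds. The matrix is replaced periodically, before it can be learned. Appendices D and E give the details.

These games are equivalent to smooth strongly-convex–strongly-concave saddle-point problems. Theorem 3 thus also gives an $\Omega(\kappa n\log(1/\epsilon))$ exact-value lower bound for that class as $\epsilon\to0$. The dependence of this complexity on coupling and dimension was left open in [8].

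## VI. Conclusion

We replaced the rate $T^{-1/3}$ for asymmetric learning by a rate that is minimax optimal for bounded condition numbers. Its exponent remains optimal for condition numbers almost as large as $N_zd$. In these regimes, pooling all feedback improves only the constants.

The constants in Theorem 3 are very poor, and we have not optimized them. Our bounds do not determine the dependence on $\kappa$ at intermediate horizons, for $N_z=1$, or for $\kappa>n/\log^2n$.

## References

[1] Z. Wang, X. Yi, Y. Shen, M. M. Zavlanos, K. H. Johansson, "Asymmetric learning in convex games," arXiv:2307.08812.

[2] M. Bravo, D. Leslie, P. Mertikopoulos, "Bandit learning in concave N-person games," arXiv:1810.01925.

[3] D. Drusvyatskiy, M. Fazel, L. J. Ratliff, "Improved rates for derivative free gradient play in strongly monotone games," arXiv:2111.09456.

[4] W. Ba, T. Lin, J. Zhang, Z. Zhou, "Doubly optimal no-regret online learning in strongly monotone games with bandit feedback," arXiv:2112.02856.

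[5] T. Tatarenko, M. Kamgarpour, "Convergence rate of learning a strongly variationally stable equilibrium," arXiv:2304.02355.

[6] Y. Huang, J. Hu, "Zeroth-order learning in continuous games via residual pseudogradient estimates," arXiv:2301.02279.

[7] A. Sadiev, A. Beznosikov, P. Dvurechensky, A. Gasnikov, "Zeroth-order algorithms for smooth saddle-point problems," arXiv:2009.09908.

[8] Y. Dorn et al., "Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems," arXiv:2610.00345.

[9] W. Wu et al., "Near-optimal exact-value zeroth-order complexity for smooth strongly convex optimization," arXiv:2609.18728.

[10] M. Dereziński, E. N. Epperly, R. A. Meyer, "The matrix-vector complexity of Ax=b," arXiv:2602.04842.

[11] G. M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Ekonomika i Matematicheskie Metody*, 1976.

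[12] J. Lei, U. V. Shanbhag, "Linearly convergent variable sample-size schemes for stochastic Nash games," arXiv:1810.10891.

[13] O. Shamir, "An optimal algorithm for bandit and zero-order convex optimization with two-point feedback," *JMLR*, 2017.

[14] L. G. Roberts, "ALOHA packet system with and without slots and capture," *Computer Communication Review*, 1975.

[15] A. Nemirovski, D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave N-person games," *Econometrica*, 1965.

[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[18] J. B. Hough, M. Krishnapur, Y. Peres, B. Virág, *Zeros of Gaussian Analytic Functions and Determinantal Point Processes*, AMS, 2009.

[19] D. Achlioptas, "Database-friendly random projections: Johnson–Lindenstrauss with binary coins," *JCSS*, 2003.

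## Appendix

### A. Proof of Lemma 1

The case $n=0$ is trivial, so let $n\ge1$ and drop the index $k$. The action $\bar w_i+\delta u_i$ is a convex combination of $w_i$ and $ru_i/\sqrt d$, so it is feasible. Every point $v$ of the cube $\bar w+\delta[-1,1]^n$ satisfies $\|v-w\|\le3\delta\sqrt n/r=b/\kappa$. This proves the first claim and gives $\|F(v)-F(w)\|\le b$. In particular, the first-order agents have total squared error at most $b^2$.

For a zeroth-order agent, the mean value theorem gives a point $v$ of the cube with
$$\frac{\mathcal C_i(\bar w+\delta u)-\mathcal C_i(\bar w)}\delta=\langle F_i(v),u_i\rangle+h_i(u_{-i}).\tag{4}$$
Here $h_i(u_{-i})$ is the left side evaluated at $u_i=0$. It is 1-Lipschitz, and $h_i(0)=0$.

*Simultaneous probing.* Let $\tilde h_i$ be the odd part of $h_i$. By (4), the estimate (2) is within $3bd$ of
$$3\big[\langle F_i(w),u_i\rangle+\tilde h_i(u_{-i})\big]u_i,$$
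which has mean $F_i(w)$. The uniform law on a cube of side 2 satisfies the Poincaré inequality $\operatorname{Var}h\le(4/\pi^2)\mathbb E\|\nabla h\|^2$ in every dimension. Hence the displayed vector has second moment at most $9d(1/3+4/\pi^2)\le7d$.

Let $\xi$ collect the centered averages of these vectors. Then $\mathbb E\|\xi\|^2\le7n/B\le\varepsilon\Delta/\eta$. The remainder satisfies $\|\zeta\|^2\le9b^2d^2N_z+b^2\le\varepsilon\Delta$.

*Random access.* Take $\xi=0$. By (4), a slope equals $s+h_i(u_{-i})/\alpha_i$, where $|s|\le1$ and $s$ is within $b$ of the corresponding coordinate of $F(w)$.

An accepted slope has error at most 2. Its error exceeds $2b$ only if $b<|h_i(u_{-i})|/\alpha_i\le2$. Since $\alpha_i$ is independent of $u_{-i}$, this event has probability at most $\log(2/b)/\Lambda=b^2/M$ per attempt. Each coordinate is attempted at most $M$ times. The closed coordinates and the first-order agents therefore contribute at most $8nb^2+b^2\le\varepsilon\Delta$ to $\mathbb E\|\zeta\|^2$.

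It remains to bound the probability that a coordinate stays open. Suppose frame $j$ starts with at most $2^j$ open coordinates. While their number $Z$ exceeds $2^{j-1}$, exactly one is selected with probability
$$Z2^{-j-1}(1-2^{-j-1})^{Z-1}\ge1/8 .$$
In that case $h_i=0$, and the coordinate closes. By Chernoff's bound, the frame ends with $Z>2^{j-1}$ with probability at most
$$\mathbb P\big(\mathrm{Bin}(M_j,1/8)<2^j\big)\le e^{-M_j/64}\le e^{-2^j}\varepsilon/\kappa^2 .$$
These probabilities sum to at most $\varepsilon/\kappa^2$. If no frame fails, then $Z=0$ at the end. Open coordinates have total squared error at most $\|g^--F(w)\|^2$, which proves the last bound. ∎

### B. Proof of Theorem 1

We use the units of Section III. For each $k$, one of the two bounds
$$\eta_k^2\|F(x)-F(x')\|^2\le\tfrac14\|x-x'\|^2,\qquad\eta_k^2\|F(x)-F(x')\|^2\le\varepsilon\eta_k\Delta_k\tag{5}$$
holds for all $x,x'$. The first holds if $\eta_k=1/(2\kappa)$. Otherwise $\Delta_k=7\Delta_0/(k+7)\ge7N\eta_k/\varepsilon$, and the second follows from $\|F(x)-F(x')\|^2\le4N$.

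*Error of the iterates.* We prove by induction that $\mathbb E\|x_k-x^*\|^2\le\Delta_k$ and that each block of iteration $k$, with input $w$ and output $g$, satisfies
$$\mathbb E\|w-x^*\|^2\le4\Delta_k,\qquad\mathbb E\|g-F(x^*)\|^2\le9\kappa^2\Delta_k.\tag{6}$$
Initially, $\|x_0-x^*\|^2\le4N\le\Delta_0$, and $g^-=0$ satisfies the second bound with $k=0$.

Suppose a block satisfies the first bound in (6) and its predecessor satisfies the second. Since $\Delta_{k-1}\le\frac87\Delta_k$, the triangle inequality in $L^2$ gives $\mathbb E\|g^--F(w)\|^2\le36\kappa^2\Delta_k$. Lemma 1 and $\eta_k\le1/2$ then yield
$$\mathbb E\|\zeta\|^2\le37\varepsilon\Delta_k,\qquad\mathbb E\|g-F(w)\|^2\le39\varepsilon\Delta_k/\eta_k\le\kappa^2\Delta_k.\tag{7}$$
This implies the second bound in (6) for the current block.

The first bound in (6) holds for $w=x_k$ by the induction hypothesis. Since $x^*=\mathcal P_{\mathcal X}(x^*-\eta_kF(x^*))$, we have
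$$\|y_k-x^*\|\le\|x_k-x^*\|+\eta_k\|F(x_k)-F(x^*)\|+\eta_k\|g-F(x_k)\|.$$
By (5) and (7), each of the last two terms has $L^2$ norm at most $\frac12\sqrt{\Delta_k}$. Thus (6) and (7) hold for the second block as well.

Write $x,y,x^+,\eta$ for $x_k,y_k,x_{k+1},\eta_k$. The two projections satisfy
$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\|x-x^+\|^2-2\eta\langle g',x^+-x^*\rangle,$$
$$\|y-x^+\|^2\le\|x-x^+\|^2-\|x-y\|^2-2\eta\langle g,y-x^+\rangle .$$
Adding these and applying Young's inequality gives
$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\|x-y\|^2-2\eta\langle g',y-x^*\rangle+\eta^2\|g-g'\|^2.\tag{8}$$
We have $\langle F(y),y-x^*\rangle\ge\|y-x^*\|^2$, and the term $\xi$ of the second block is conditionally centered. Therefore (5) and (7) give
$$-2\eta\,\mathbb E\langle g',y-x^*\rangle\le-\eta\,\mathbb E\|y-x^*\|^2+37\varepsilon\eta\Delta_k,$$
$$\eta^2\,\mathbb E\|g-g'\|^2\le\tfrac12\mathbb E\|x-y\|^2+(2+8\cdot39)\varepsilon\eta\Delta_k .$$
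Moreover, $\frac12\|x-y\|^2+\eta\|y-x^*\|^2\ge\frac\eta2\|x-x^*\|^2$. Substituting into (8),
$$\mathbb E\|x^+-x^*\|^2\le(1-\eta/2+351\varepsilon\eta)\Delta_k\le\Delta_{k+1},$$
which completes the induction.

*Counting rounds.* Let round $T$ belong to iteration $k$. The schedule is deterministic, so Lemma 1 and (6) give $\mathbb E\|\hat x_T-x^*\|^2\le C\Delta_k$. For $j\le k$,
$$\Delta_j\le\frac{7\Delta_0}{j+7},\qquad\Delta_k\le\Delta_je^{-(k-j)/(8\kappa)},\qquad\sum_{l\le j}\frac{\eta_l}{\Delta_l}\le\frac5{\Delta_j}.\tag{9}$$
The last bound follows by telescoping $\eta_l/(4\Delta_l)\le1/\Delta_{l+1}-1/\Delta_l$.

Since $M\le C\bar n$, we have $T\le C\sum_{j\le k}(1+\min\{n\eta_j/\Delta_j,\bar n\})$, where the minimum is zero if $n=0$. Hence, for some $\tau=cT$, one of two cases holds.

- If $k+1\ge\tau$, then (9) with $j=\lfloor k/2\rfloor$ gives $\Delta_k\le C(N/T)e^{-cT/\kappa}$.
- If $\sum_{j\le k}\min\{n\eta_j/\Delta_j,\bar n\}\ge\tau$, put $l=\lfloor\tau/(2\bar n)\rfloor\le k$. Removing the last $l$ terms leaves $\tau/2\le5n/\Delta_{k-l}$. Thus $\Delta_k\le C(n/T)e^{-cT/(\kappa\bar n)}$.

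Finally, $N_ze^{-cT/\kappa}\le ne^{-cT/(\kappa\bar n)}$. Restoring the units proves (3). ∎

### C. Proof of Theorem 2

For both lower bounds, rescale so that $m=1/2$ and $L_0=8$. Each $\mathcal X_i$ is then the unit ball. We draw the game at random, so it suffices to consider deterministic algorithms, continued arbitrarily after round $T$. Let $z\in\mathbb R^n$ denote the zeroth-order actions. Agents whose costs are not specified have cost $\frac12\|x_i\|^2$.

We use a standard property of adaptive linear measurements of a real or complex standard Gaussian vector. After the measurement directions are orthonormalized, the answers are independent standard Gaussians. Given the answers, the component orthogonal to the measured subspace is still standard Gaussian. This follows by induction from rotational invariance.

We will prove
$$\text{(i) }\ \mathcal E_T\ge cn/T-C,\qquad\text{(ii) }\ \mathcal E_T\ge ce^{-CT/n},\qquad\text{(iii) }\ \mathcal E_T\ge c(N-N_z)e^{-CT},$$
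where (i) and (ii) concern $n\ge1$ and only (i) needs $T\ge d$. The first term of the theorem follows from (i) when $n/T$ exceeds a large constant, and from (ii) otherwise. The second follows from (iii).

*Proof of (i).* We use Assouad's method [17]. Let $s\in\{\pm1\}^n$ be uniform, let $\sigma^2=1/(16T)$, and let $\gamma_i\sim\mathcal N(0,I_n/n)$ be independent. Give the zeroth-order agents the costs
$$\mathcal C_i(x)=\tfrac12\|x_i\|^2-\sigma\langle s_i,x_i\rangle-\langle\gamma_i,z\rangle ,$$
where $s_i$ is block $i$ of $s$. The equilibrium action of agent $i$ is the projection of $\sigma s_i$ plus block $i$ of $\gamma_i$. Since $\sigma s$ is feasible, $\mathbb E\|z^*-\sigma s\|^2\le1$.

Let $v_1,v_2,\dots$ be the orthonormalized queries, of which there are at most $T$. Flipping coordinate $j$ of $s$ changes the law of the answers by a Kullback–Leibler divergence of $2n\sigma^2\,\mathbb E\sum_tv_{t,j}^2$. The average of this over $j$ is at most $2\sigma^2T=1/8$.

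By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. The average probability of a sign error is therefore at least $3/8$. It follows that $\mathbb E\|\hat z_T-\sigma s\|^2\ge3n\sigma^2/8$, and so $\mathbb E\|\hat z_T-z^*\|^2\ge3n\sigma^2/16-1$.

The game is admissible whenever all $\|\gamma_i\|\le6$. By Gaussian concentration, the complementary event has probability at most $N_ze^{-12n}$. It contributes at most $4N_z^2e^{-12n}\le1$ to the last expectation, which proves (i).

*Nested games.* Split the zeroth-order agents into two teams with joint actions $p$ and $q$, so that $z=(p,q)$. The second team may be empty. For a smooth function $\Psi$, give the first team the costs $\frac12\|x_i\|^2+\Psi(z)$ and the second $\frac12\|x_i\|^2-\Psi(z)$. A round then reveals only $\Psi(z)$. The game operator on $z$ is $z+(\nabla_p\Psi,-\nabla_q\Psi)$. The game is convex and $\frac12$-strongly monotone provided that
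$$\nabla^2_{pp}\Psi\succeq-\tfrac12I,\qquad\nabla^2_{qq}\Psi\preceq\tfrac12I.\tag{10}$$

Fix a smooth radial cutoff $\chi$ with values in $[0,1]$, equal to 1 on the unit ball and to 0 outside radius 2. Put $\phi(v)=\chi(v)v$. The first two derivatives of $\chi$ and $\phi$ have operator norms bounded independently of the dimension. A *push* with center $\bar z$, radius $\rho$ and direction $v$ is the function
$$z\mapsto-\nu\rho^2\big\langle v,\phi((z-\bar z)/\rho)\big\rangle ,$$
where $\|v\|\le1$ and $v$ is supported on the $p$ coordinates. Fix an absolute $\nu\le1/8$ so small that every push has Hessian norm at most $1/2$. A push has gradient norm at most $C\rho$. Within distance $\rho$ of $\bar z$, it adds the constant $-\nu\rho v$ to the operator.

Suppose the operator equals $(I+S)(z-z_1)$ within distance $2\rho_1$ of $z_1$, with $S$ skew-symmetric. Set $\beta=\nu/1000$ and
$$\rho_{k+1}=\beta\rho_k,\qquad z_{k+1}=z_k+\nu\rho_k(I+S)^{-1}v_k.\tag{11}$$
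Choose centers with $\bar z_1=z_1$ and $\|\bar z_k-z_k\|\le\rho_{k+1}$. *Level $k$* adds the push with parameters $(\bar z_k,\rho_k,v_k)$ to $\Psi$. This push vanishes outside the open ball $\mathbb B_k$ with center $\bar z_k$ and radius $2\rho_k$.

Since $\|(I+S)^{-1}\|\le1$ and $\nu+4\beta<1$, the ball $\mathbb B_{k+1}$ lies within distance $\rho_k$ of $\bar z_k$. Hence at most one push has nonzero Hessian at any point. After $k$ levels, the operator on $\mathbb B_{k+1}$ is $(I+S)(z-z_{k+1})$.

We take the outermost ball centered at the origin, with a small absolute radius. Then all balls are feasible and $\|\nabla\Psi\|\le1$. Let $\tau_k$ be the first round with a query in $\mathbb B_k$, or $\infty$ if there is none. Queries up to and including round $\tau_k$ do not depend on the pushes of level $k$ or higher.

**Lemma 2.** *Suppose a random nested game has $k=\lceil4T/t_0\rceil$ levels, each classified as fast or slow. Suppose each level is fast with probability at most $1/2$, and the final ball is not entered before round $t_0$ times the number of slow levels. If the final ball has radius $2\rho$, then $\mathbb E\|\hat z_T-z^*\|^2\ge\rho^2/3$.*

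*Proof.* By Markov's inequality, more than $k/4$ levels are slow with probability at least $1/3$. Then $\hat z_T$ lies outside the final ball, while $z^*$ is within $\rho$ of its center. ∎

*Proof of (ii).* This step parallels the multiscale bound of [8]. Take one team, $S=0$, $\bar z_k=z_k$ and $v_k=\gamma_k/2$. Here the $\gamma_k\sim\mathcal N(0,I_n/n)$ are independent and conditioned on $\|\gamma_k\|\le2$, an event of probability at least $3/4$. The operator is $\frac32$-Lipschitz, so the game is admissible.

Put $t_0=\lfloor n/2\rfloor+1$, and call level $k$ fast if $\tau_{k+1}<\tau_k+t_0$. Condition on the earlier levels, and consider the game truncated after level $k$. Each of the $t_0$ relevant queries depends on at most $\lfloor n/2\rfloor$ linear measurements of $\gamma_k$.

A query in $\mathbb B_{k+1}$ determines $\gamma_k$ to within $4\beta/\nu=1/250$. For an unconditioned Gaussian, this has probability at most
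$$\mathbb P\big(\chi^2_{\lceil n/2\rceil}\le n/250^2\big)\le10^{-n},$$
by the bound $\mathbb P(\chi_s^2\le us)\le(eu)^{s/2}$. The level is thus fast with probability at most $\frac43t_010^{-n}\le\frac12$, and Lemma 2 gives (ii).

*Proof of (iii).* Give each first-order agent an independent copy of the last construction in its own space $\mathbb R^d$, and use $t_0=1$. Even with gradient feedback, the query in round $\tau_k$ is independent of $\gamma_k$. The same estimate and Lemma 2 give an expected squared error of at least $ce^{-CT}$ for each such agent. Summing over these agents proves (iii). ∎

### D. Auxiliary Lemmas for Theorem 3

Let $A\in\mathbb C^{K\times K}$, $K\ge3$, have independent standard complex Gaussian entries, so $\mathbb E|A_{jl}|^2=1$. A *measurement* is a complex-linear functional of $A$. For $\mu\ge1$, put
$$\lambda=\mu/\sqrt K,\qquad a=K/\mu,\qquad R=(I+\lambda^2AA^*)^{-1}.$$
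We use three classical facts.

- $\mathbb P(\|A\|\le3\sqrt K)\to1$ as $K\to\infty$.
- $\det AA^*$ is distributed as a product of Gamma variables with shapes $1,\dots,K$. Hence $\mathbb E\log\det AA^*\ge\sum_{j\le K}(\log j-1)\ge K\log K-2K$.
- The eigenvalues $t_j$ of $AA^*$ form a determinantal process with a Hermitian kernel [18]. Hence $\operatorname{Var}\sum_j\varphi(t_j)\le\mathbb E\sum_j\varphi(t_j)^2$ for bounded $\varphi\ge0$.

**Lemma 3.**

1. *$\mathbb ER_{11}\le1/\mu$ and $\mathbb E(\mu R_{11}-1)^2\le3/a+2/\mu$.*
2. *Let $\mu^{-2}\le\theta<1$. Suppose a procedure makes at most $\theta K^2$ adaptive measurements and outputs an orthogonal projector $P$ such that all entries of $PA$ are linear combinations of the measured functionals. Then*
$$\mathbb E[\operatorname{tr}(PR)\operatorname{tr}R]\le\frac{4a^2}{\log(1/\theta)}.$$

*Proof.* Let $f(A)=\log\det(I+\lambda^2AA^*)$ and $R'=(I+\lambda^2A^*A)^{-1}=I-\lambda^2A^*RA$. Differentiation gives the nonnegative Hermitian form
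$$\mathcal H_A[X]:=\partial_w\partial_{\bar w}f(A+wX)\big|_{w=0}=\lambda^2\operatorname{tr}(RXR'X^*).$$
Since $\operatorname{tr}R'=\operatorname{tr}R$, its trace over the subspace $\{X:PX=X\}$ is $\lambda^2\operatorname{tr}(PR)\operatorname{tr}R$. If $G$ is standard Gaussian on a complex subspace $\mathcal W$ and $\bar A$ is fixed, the heat equation gives
$$\frac d{ds}\mathbb Ef(\bar A+\sqrt sG)=\mathbb E\operatorname{tr}_{\mathcal W}\mathcal H_{\bar A+\sqrt sG}.\tag{12}$$
Differentiation under the expectation is valid because $f$ has bounded first and second derivatives. Taking $\bar A=0$, $\mathcal W$ the whole space and $s=1$ yields
$$\mathbb E\operatorname{tr}\mathcal H_A=\lambda^2\,\mathbb E(\operatorname{tr}R)^2=K-\mathbb E\operatorname{tr}R.\tag{13}$$

1) Since $K/\lambda^2=a^2$, (13) gives $\mathbb E\operatorname{tr}R\le a$ and $a^2(1-1/\mu)\le\mathbb E(\operatorname{tr}R)^2\le a^2$. Also, $\operatorname{Var}(\operatorname{tr}R)\le\mathbb E\operatorname{tr}R^2\le a$. Thus $\mu\mathbb ER_{11}=\mathbb E\operatorname{tr}R/a$ lies in $[1-1/\mu-1/a,\,1]$. By unitary invariance,
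$$\mu^2\,\mathbb ER_{11}^2=\mu^2\,\frac{\mathbb E(\operatorname{tr}R)^2+\mathbb E\operatorname{tr}R^2}{K(K+1)}\le1+\frac1a .$$
Expanding the square proves the claim.

2) By conditioning on its seed and padding, assume the procedure is deterministic and makes $\lfloor\theta K^2\rfloor$ orthonormal measurements, spanning $\mathcal V$. Write $A=\bar A+G$, where $\bar A$ is the projection onto $\mathcal V$. Given the answers, $G$ is standard Gaussian on $\mathcal V^\perp$. Moreover, $\mathbb E\|\bar A\|_F^2\le\theta K^2$.

The function $w\mapsto\mathbb Ef(\bar A+wG)$ on $\mathbb C$ is subharmonic because $\mathcal H\ge0$. It is radial because the conditional law of $G$ is phase invariant. Hence $h(s)=\mathbb Ef(\bar A+\sqrt sG)$ is convex in $\log s$. The second fact above and Jensen's inequality give, respectively,
$$h(1)\ge K\log\mu^2-2K,\qquad h(\theta)\le K\log(1+2\theta\mu^2)\le K\log(3\theta\mu^2).$$
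Applying (12) conditionally on the answers, we obtain
$$\mathbb E\operatorname{tr}_{\mathcal V^\perp}\mathcal H_A=h'(1)\ge\frac{h(1)-h(\theta)}{\log(1/\theta)}\ge K-\frac{4K}{\log(1/\theta)} .$$
By (13), $\mathbb E\operatorname{tr}_{\mathcal V}\mathcal H_A\le4K/\log(1/\theta)$. The claim follows because $\mathcal V\supseteq\{X:PX=X\}$. ∎

We next define the linear systems that the algorithm will have to solve. Let $J=\lfloor a/1000\rfloor$, let $U$ consist of the first $J$ columns of $I_K$, and put
$$\tilde A=[\lambda A,\ \sqrt\mu\,U],\qquad S(p,q)=(\tilde A^*q,-\tilde Ap),\qquad(p,q)\in\mathbb C^{K+J}\times\mathbb C^K.$$
As a real operator, $S$ is skew-symmetric, and $I+S$ is the game operator of $\Psi=\operatorname{Re}q^*\tilde Ap$. For $j\le J$, let $\bar e_j=(e_{K+j},0)$, and let $y_j$ be the $q$ component of $(I+S)^{-1}\bar e_j$.

If $\|A\|\le3\sqrt K$, then $\|S\|\le4\mu$. By (8), an exact extragradient step of size $1/(10\mu)$ for a system with matrix $I\pm S$ then contracts the squared error by the factor $1-1/(20\mu)$. One step costs $4K$ measurements. We call this iteration *the solver*.

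**Lemma 4.** *There is an absolute $\theta>0$ with the following property. Let $1/\theta\le\mu\le\theta K/\log^2K$. Suppose a procedure makes at most $\theta K^2$ measurements and outputs a list of at most $K^2$ vectors. For an independent uniform $j\le J$, the list contains a vector within $1/25$ of $y_j$ with probability at most $1/3$.*

*Proof.* Below, $o(1)$ denotes a quantity that tends to zero uniformly as $\theta\to0$. In this limit $\mu$, $a$ and $K$ all tend to infinity.

*The vectors $y_j$ are not small.* Put $Y=[y_1,\dots,y_J]$, $\tilde R=(R^{-1}+\mu UU^*)^{-1}$ and $Q=\mu U^*RU$. Solving the linear system gives $Y=\sqrt\mu\,\tilde RU$. Using $\mu UU^*\preceq\tilde R^{-1}$ and the resolvent identity, we obtain
$$YY^*\preceq\tilde R\preceq R\preceq I,\qquad\sqrt\mu\,RU=Y(I+Q).\tag{14}$$
In particular,
$$2\|y_j\|\ge\sqrt\mu\,\|Re_j\|-\|(Q-I)e_j\|.$$

A comparison of eigenvalues shows that $3R^2\succeq4(I+4\lambda^2AA^*)^{-1}-R$. Part 1 of Lemma 3, applied with $\mu$ and with $2\mu$, thus gives $\mu\|Re_j\|^2\ge1/3-o(1)$ with probability $1-o(1)$. It also gives $Q_{jj}=1+o(1)$ and $\operatorname{tr}R\ge a/2$ with probability $1-o(1)$.

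By symmetry and $R^2\preceq R$,
$$\mathbb E\sum_{l\ne j}|Q_{lj}|^2\le\mu^2\frac{J-1}{K-1}\,\mathbb ER_{11}\le10^{-3}.$$
This sum is at most $0.02$ with probability at least $0.95$. Since $\sqrt{1/3}-\sqrt{0.02}>0.4$, we conclude that
$$\mathbb P\big(\|y_j\|\ge0.2,\ \operatorname{tr}R\ge a/2\big)\ge0.95-o(1).\tag{15}$$

*Selecting from the list.* Draw an independent matrix $\Gamma$ with $s=\lceil C\log K\rceil$ rows and independent uniform entries $\pm1/\sqrt s$, acting on $\mathbb C^K=\mathbb R^{2K}$. There are at most $K^3$ differences between a listed vector and some $y_j$. By the Johnson–Lindenstrauss lemma [19], with probability $1-o(1)$ the map $\Gamma$ changes each of their norms by a factor in $[1/2,3/2]$.

For a row $g$ of $\Gamma$, the real inner products satisfy $\langle g,y_j\rangle=\langle(I-S)^{-1}(0,g),\bar e_j\rangle$. Run the solver on these $s$ systems for $\mathcal O(\mu\log K)$ steps each. When $\|A\|\le3\sqrt K$, this gives relative accuracy $1/K$, and hence estimates every $\Gamma y_j$ to within $\sqrt{2/K}$. The cost is $\mathcal O(\mu K\log^2K)=\mathcal O(\theta K^2)$ measurements.

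Let $\hat y_j$ be the listed vector whose image under $\Gamma$ is closest to the estimate of $\Gamma y_j$. Outside an event of probability $o(1)$, if some listed vector is within $1/25$ of $y_j$, then $\|\hat y_j-y_j\|\le3/25+o(1)\le0.13$.

*The contradiction.* Measure $\hat y_j^*A$ for all $j$, at a cost of $JK\le\theta K^2$. Let $P$ project onto the span of the $\hat y_j$. By (14),
$$\operatorname{tr}(PR)\ge\sum_j\|Py_j\|^2,\qquad\|Py_j\|^2\ge\|y_j\|^2-\|\hat y_j-y_j\|^2 .$$
Suppose the probability in the statement exceeds $1/3$. By (15), with probability at least $1/4$ we then have both $\|Py_j\|^2\ge0.02$ and $\operatorname{tr}R\ge a/2$. Hence $\mathbb E[\operatorname{tr}(PR)\operatorname{tr}R]\ge Ja/400\ge ca^2$. The whole procedure used at most $C\theta K^2$ measurements, so this contradicts part 2 of Lemma 3 for small $\theta$. ∎

The last lemma lets us replace the coupling matrix inside a ball.

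**Lemma 5.** *Let $W$ be a real matrix with $\|W\|\le H$, where $H\ge1$. For any ball with center $(\bar p,\bar q)$ and radius $\rho$, there is a smooth function with the following properties.*

- *It vanishes outside the open ball and equals $\langle q-\bar q,W(p-\bar p)\rangle$ within distance $\rho/(CH)$ of the center.*
- *It satisfies (10), its gradient norm is at most $C\rho$, and its Hessian norm is at most $CH$.*
- *For fixed $H$, its value at each point is an affine function of $W$.*

*Proof.* Fix a smooth function $\omega$ on $[0,\infty)$ with $\omega(0)=\omega'(0)=0$, such that $\omega''\ge0$ is supported in $[1/2,3]$ and $\omega''\ge4$ on $[3/4,2]$. Then $p\mapsto\omega(\|p\|)$ is convex with bounded gradient and Hessian. Its Hessian is at least $I$ for $1\le\|p\|\le2$. With $\varrho=C_2H\ge3$, define
$$\Theta(z)=\langle\phi(q),W\phi(p)\rangle+C_1H\,\chi(z/\varrho)\big(\omega(\|p\|)-\omega(\|q\|)\big).$$

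The $pp$ Hessian of the first term has norm at most $CH$. It vanishes unless $1\le\|p\|\le2$ and $\|q\|\le2$. On that set $\chi(z/\varrho)=1$, so the second term compensates for it when $C_1$ is large. The $qq$ block is treated in the same way.

The Hessian terms in which a derivative falls on $\chi(z/\varrho)$ have total norm at most $CC_1H/\varrho$. This is at most $1/2$ when $C_2$ is large, so $\Theta$ satisfies (10). The first two derivatives of $\Theta$ are bounded by $CH$. It equals $\langle q,Wp\rangle$ for $\|z\|\le1/2$ and vanishes for $\|z\|\ge2\varrho$. The required function is $s^2\Theta((z-(\bar p,\bar q))/s)$ with $s=\rho/(2\varrho)$. ∎

### E. Proof of Theorem 3

For $\kappa$ below any fixed constant, the result follows from (ii). We may therefore assume that $\kappa$, and hence $n$, is large.

Split the zeroth-order agents into two teams with at least $n/3$ coordinates each. Put $K=\lfloor n/12\rfloor$, embed $\mathbb C^{K+J}$ and $\mathbb C^K$ in the two action spaces, and extend all coupling matrices by zero. For small absolute constants $c_0$ and $c_1$, set
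$$\mu=c_1\kappa,\qquad t_0=\lfloor c_0\mu K\rfloor,\qquad\ell=\lfloor c_0K/\mu\rfloor .$$
Since $\kappa$ is large and $\kappa\le n/\log^2n$, Lemma 4 applies and $\ell\ge\log\kappa$.

*The game.* We build $\Psi$ in epochs of $\ell$ levels, numbering the levels anew in each epoch. An epoch starts with an open ball $\mathbb B_0$, of center $z_1$ and radius $\rho_0$, on which the operator is $(I+S_{\rm old})(z-z_1)$. Initially $z_1=0$, $\tilde A_{\rm old}=0$, and $\rho_0$ is a small absolute constant. Each epoch has four steps.

1. Draw a fresh $A$, conditioned on $\|A\|\le3\sqrt K$.
2. Add to $\Psi$ the function of Lemma 5 on $\mathbb B_0$, with $W=\tilde A-\tilde A_{\rm old}$ and $H=8\mu$. The operator becomes $(I+S)(z-z_1)$ within distance $2\rho_1$ of $z_1$, where $\rho_1=\rho_0/(C\mu)$.
3. Add $\ell$ levels as in (11), with $v_k=\bar e_{j_k}$ for independent uniform $j_k\le J$. Define $\bar z_{k+1}$ by running the solver from $\bar z_k$ on the system
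$$(I+S)(z-z_1)=\nu\sum_{l\le k}\rho_lv_l,$$
whose solution is $z_{k+1}$. A fixed number $\mathcal O(\mu)$ of steps reduces the error from at most $(\nu+\beta)\rho_k$ to the required $\beta^2\rho_k$.
4. Start the next epoch with the ball of center $z_{\ell+1}$ and radius $\rho_{\ell+1}$, which lies in $\mathbb B_{\ell+1}$.

Stop after $k_*=\lceil4T/t_0\rceil$ levels in total.

To check admissibility, consider at any point the last added function whose ball contains that point. The earlier functions sum there to a bilinear function plus an affine one, and the later ones vanish with their derivatives. Hence (10) holds, and the operator is $C\mu$-Lipschitz. For small $c_1$, we have $C\mu\le\kappa/2=L$. The gradient bounds form a geometric series, so $\|\nabla\Psi\|\le1$.

*Fast and slow levels.* Let $\tau_0$ be the first round with a query in the epoch's ball $\mathbb B_0$. Call level $k$ of the epoch fast if
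$$\tau_{k+1}<\tau_k+t_0\qquad\text{and}\qquad\tau_{k+1}<\tau_0+\ell t_0 .$$
If the second condition fails at some level, the epoch lasts at least $\ell t_0$ rounds. Otherwise, each slow level lasts at least $t_0$ rounds. In both cases, the epoch lasts at least $t_0$ times its number of slow levels, as Lemma 2 requires.

We claim that each level $k$ is fast with probability at most $1/2$. Condition on the earlier epochs and on $j_1,\dots,j_{k-1}$. This determines $\tau_0$ and the run before it. If $\tau_0=\infty$, the level is slow. Otherwise, consider the following procedure, which accesses $A$ only through measurements and is defined for every $A$.

1. Compute $\bar z_1,\dots,\bar z_k$, using $\mathcal O(\ell\mu K)$ measurements.
2. Simulate the algorithm on the game truncated before level $k$ until it first proposes a query in $\mathbb B_k$. Return an empty list if round $\tau_0+\ell t_0$ is reached first.
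3. For each $j\le J$, continue a separate copy of this run for $t_0$ rounds, on the game truncated after level $k$ with $j_k=j$. For each query $z$, list the $\mathbb C^K$ part of the $q$ component of $(z-\bar z_k)/(\nu\rho_k)$.

Once the centers are known, each simulated round from $\tau_0$ onward costs one measurement, by Lemma 5. For small $c_0$, the total cost is at most $C\ell\mu K+\ell t_0+Jt_0\le\theta K^2$, and the list has at most $Jt_0\le K^2$ entries.

If level $k$ is fast, the copy with $j=j_k$ makes a query $z\in\mathbb B_{k+1}$. For that query,
$$\|(z-\bar z_k)-(z_{k+1}-z_k)\|\le4\beta\rho_k .$$
By (11), the corresponding listed vector is within $4\beta/\nu<1/25$ of $y_{j_k}$. Lemma 4 therefore bounds the probability of a fast level by $\frac13/\mathbb P(\|A\|\le3\sqrt K)\le\frac12$, which proves the claim.

*The final radius.* There are at most $1+k_*/\ell$ epochs. Since $\ell\ge\log\kappa$ and $t_0\ge c\kappa n$, the final ball has radius at least
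$$c\,\beta^{k_*}(C\mu)^{-1-k_*/\ell}\ge\frac c\kappa\,e^{-CT/(\kappa n)} .$$
Lemma 2 gives $\mathcal E_T\ge c\kappa^{-2}e^{-CT/(\kappa n)}$. Restoring the units multiplies this by a constant times $L_0^2/m^2$, which proves the lower bound. The statement about the exponent follows from Theorem 1, because $\bar n=\mathcal O(n)$ in this range of $\kappa$. ∎
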